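# CERTIFIED MODEL REPLACEMENT UNDER ARBITRARY DRIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A model upgrade is approved before the labels of the traffic it will serve exist. Existing certificates bridge this gap with a stability assumption that cannot be checked at approval time. We determine the cost of removing that assumption. A gate watches delayed outcomes on an arbitrary sequence of batches and may commit to one rollout, choosing its start and length. On every sequence, it may approve a non-improving rollout with probability at most $\delta$. It must approve whenever some candidate has average gain $\gamma$ over $T$ batches. With $M$ candidates and label lag $\ell$, we prove that the shortest feasible horizon is

$$T^\star\asymp_\delta \ell\,\log(2M)\,\gamma^{-(1+o(1))/\delta},$$

where the $o(1)$ vanishes as $\delta\to0$. Certification therefore needs a horizon polynomial in $1/\gamma$, whereas forecasting the gain to accuracy $\gamma$ is known to need an exponential one. One explicit gate attains the upper bound without knowing $\gamma$ or $T$. Under rate matching, it certifies the realized $F_\beta$ of the rollout for all $\beta>0$. When traffic happens to be stable, the same gate waits a factor $\widetilde O(1/\delta)$ longer than a test that assumes stability, and the factor $1/\delta$ is necessary.

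## 1 INTRODUCTION

A review team that replaces its fraud or moderation model wants the new model to catch more cases at the same workload. The evidence for that decision describes past traffic, and the decision takes effect on future traffic.

Anonymous (2027) study this problem through Rate Matching (RM), in which the reference fixes the number of reviewed cases and the candidate chooses them. Their certificate, C-RM, controls erroneous approval if positive-case detection rates are stable or drift within a declared budget. They also prove that some further information is needed. For one fixed, unrestricted target distribution, a gate with error $\delta$ cannot approve with probability above $\delta$ (their Proposition D.10). The guarantee thus rests on a condition that the operator cannot verify.

That impossibility argument fixes the traffic on which the upgrade is judged. An operator with a stream of delayed labels can instead choose when a rollout starts and how long it lasts. We ask whether this choice can replace the stability assumption, and how long the operator must then wait.

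The known approach is selective prediction, which forecasts the mean of an arbitrary bounded sequence on a window chosen by the forecaster (Drucker, 2013). Root-mean-square accuracy $\gamma$ requires a horizon of $\exp(\Theta(\gamma^{-2}))$ (Qiao & Valiant, 2019). We show that certification is exponentially cheaper, and we find its exponent to first order.

Our contributions are:

- **A certificate with no stability assumption.** One gate is valid on every gain sequence and approves within $O_\delta(\ell\log(2M)\gamma^{-(1+o(1))/\delta})$ batches. It needs no independence between batches, drift budget, prevalence floor, or frozen cutoff.
- **A matching lower bound.** Every valid gate needs $\Omega_\delta(\ell\log(2M)\gamma^{-(1/\delta-2)})$ batches. Under arbitrary drift, the error budget sets the exponent of the waiting time.
- **Adaptation to stable traffic.** On stable traffic, the same gate approves nearly as early as any gate that is valid under arbitrary drift.

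## 2 RELATED WORK

**Certified model updates.** C-RM (Anonymous, 2027), Learn then Test (Angelopoulos et al., 2021), and high-confidence policy improvement (Thomas et al., 2015) connect past and future data through distributional assumptions. Unlabeled data cannot supply that connection alone (Garg et al., 2022). Balachandran (2026) certifies updates by labeling disagreements; under drift, the certified quantity is a weighted mean over the audited stream. Dutta (2026) evaluates replacement gates based on forward labels. Our certificate concerns batches that are entirely unobserved at approval.

**Selective prediction.** Drucker (2013) obtains squared error $O(1/\log T)$ for a self-chosen window of an arbitrary sequence, and Qiao & Valiant (2019) prove this rate optimal. Later work treats model selection (Qiao & Valiant, 2021) and restricted prediction times (Liu & Qiao, 2025). Feige et al. (2017) use a related multiscale argument. We take the self-chosen window and the oblivious sequence from this literature. Our task asks for a one-sided statement and permits abstention when there is no average gain.

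Lyu & Xu (2026) use privately randomized stopping to select a strategy against an adaptive opponent. They observe that a valid procedure must spread its selection probability over time, an argument we also use in Proposition 1(b). Panigrahy & Popat (2013) construct sequences that have large deviations and are hard to predict in expected payoff. Our lower bound requires control of the sign of every window.

**Betting and fluctuation theory.** Our accounting follows superhedging in game-theoretic probability (Shafer & Vovk, 2019). Earning error budget from successes resembles alpha-investing (Foster & Stine, 2008). The lower bound uses Sparre Andersen's identity (Feller, 1971) and the offspring law whose total progeny has the Sibuya distribution (Letac, 2019). The new ingredients are a deterministic inequality for record times, its multiscale iteration, and the conversion of that offspring law into bounded traffic with delayed labels.

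## 3 SEQUENTIAL SETUP AND METHOD

**Paired gains.** Traffic arrives in batches $t=1,2,\dots$. The reference $R$ selects $k_t\le k_{\max}$ cases in batch $t$. Each candidate $S_1,\dots,S_M$ selects its own top $k_t$. With $TP_t$ counting selected positives, define

$$x^i_t=\frac{TP_t(S_i)-TP_t(R)}{k_{\max}}\in[-1,1],\qquad x^i(I)=\sum_{t\in I}x^i_t .$$

Computing $x^i_t$ requires labels only where the two policies disagree. Suppose an interval $I$ contains $N_+(I)$ positives and $k(I)>0$ review slots. The fixed-count identity of Anonymous (2027, Equation 2), applied to the pooled batches, gives

$$F_{\beta,S_i}(I)-F_{\beta,R}(I)=\frac{(1+\beta^2)\,k_{\max}\,x^i(I)}{\beta^2N_+(I)+k(I)} .$$

Thus $x^i(I)>0$ is equivalent to a realized improvement for every $\beta>0$. From now on, $x$ is any array with entries in $[-1,1]$, so other bounded per-batch metrics are covered too.

**Gates.** Fix an integer lag $\ell\ge1$. At decision time $t=0,1,\dots$, a gate has seen all gains through batch $t$. It may wait, or it may approve a *rollout* $(i,I)$ with $I=[t+\ell,u]$ and stop. The endpoint $u$ is fixed at approval. The rollout is *harmful* if $x^i(I)\le0$.

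A randomized gate is *$\delta$-valid* if, on every array, it approves a harmful rollout with probability at most $\delta$. Its *$(T,\gamma)$-power* is the infimum, over arrays with $\max_i x^i([1,T])\ge\gamma T$, of the probability that it approves a rollout starting by batch $T$. We write $T^\star(\gamma,\delta,\ell,M)$ for the least $T$ at which some $\delta$-valid gate has power one.

Probabilities refer to the gate's own coins. The array may drift in any way, but it does not react to those coins. This restriction is necessary, since an opponent who sees the approval could set all later gains to $-1$.

**Certification by staking.** Our gate places nonnegative virtual stakes on possible rollouts. Put $\delta_0=\delta-\delta^2$. A unit stake earns $\delta_0$ if its rollout improves on the reference and loses $1-\delta_0$ otherwise. The stakes are arranged so that their total loss never exceeds $\delta^2$.

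The gate uses each stake as the probability of approving that rollout, until the stakes sum to one. The bound on losses gives validity. Power follows by showing that any positive average gain eventually forces a large profit. Appendix A gives the algorithm.

## 4 CERTIFICATION-HORIZON ANALYSIS

We first state the optimal horizon, then the two results that imply it, and then the behavior on stable traffic. Proofs are in Appendices A–C. Throughout, $0<\delta\le1/4$ and $0<\gamma\le1$.

**Theorem 1 (optimal horizon).** There are constants $c_\delta,C_\delta,\gamma_\delta>0$ and an exponent

$$a(\delta)=\frac1\delta+O\!\left(\sqrt{\frac{\log(1/\delta)}{\delta}}\right)\qquad(\delta\to0)$$

such that, for all $\ell,M\ge1$ and $\gamma\le\gamma_\delta$,

$$c_\delta\,\ell\log(2M)\,\gamma^{-(1/\delta-2)}\ \le\ T^\star(\gamma,\delta,\ell,M)\ \le\ C_\delta\,\ell\log(2M)\,\gamma^{-a(\delta)} .$$

### 4.1 When an average gain can be certified

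**Theorem 2 (certificate under arbitrary drift).** Algorithm 1 depends only on $\delta,\ell,M$. On every array,

$$\Pr(\text{harmful approval})\le\delta_0\Pr(\text{approval})+\delta^2\le\delta. \tag{1}$$

It has $(T,\gamma)$-power one simultaneously for all $\gamma$ and all $T\ge C_\delta\,\ell\log(2M)\,\gamma^{-a(\delta)}$.

The gate stakes when cumulative gain sets a record, giving weight $1/w$ to a rollout of length $w$. Lemma B.1 shows that the stake on harmful rollouts is at most the amount by which the path falls short of its maximum possible growth. To make a $\delta$ fraction of this stake harmful across $h$ logarithmic scales, a path must therefore give up a factor of about $1+\delta h$ in slope. Iterating over scales leaves a slope of about $T^{-\delta}$.

Every approved rollout lasts at least $\ell$ batches, so a longer minimum duration can be imposed by increasing $\ell$. Running the gate on $(x-\mu)/2$ certifies that the rollout's average gain exceeds a chosen $\mu\in[0,1)$.

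### 4.2 Why no gate is faster

**Theorem 3 (lower bound).** Let $4\delta\le\pi\le1$. There are $c,\gamma_0>0$, depending only on $\delta$ and $\pi$, with the following property. If $\gamma\le\gamma_0$ and a $\delta$-valid gate has $(T,\gamma)$-power at least $\pi$, then

$$T\ge c\,\ell\log(2M)\,\gamma^{-(\pi/\delta-2)} .$$

Theorem 1 follows from Theorem 2 and the case $\pi=1$. For general $\pi$, one can run Algorithm 1 at level $\delta/\pi$ with probability $\pi$ and abstain otherwise. The optimal exponent is therefore, to first order, the ratio of power to error.

The lower bound does not depend on counting ties as harmful. A gate that controls only strict losses becomes $\delta$-valid when run on $(x-\gamma/2)/2$, and this changes the required gain by a constant factor.

### 4.3 When traffic happens to be stable

**Proposition 1 (cost on stable traffic).** Let $\gamma\le v\le1$, and let the gains be random and independent of the gate's coins.

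(a) Suppose some candidate satisfies $\mathbb E[x_t\mid\text{past}]\ge\gamma$ and $\mathbb E[x_t^2\mid\text{past}]\le v$ for all $t$. With probability at least $1-\delta$, Algorithm 1 starts a rollout by batch

$$O\!\left(\frac1\delta\Big(\ell+\frac v{\gamma^2}\log\frac1\delta\Big)\log\frac{M}{\gamma\delta}\right).$$

(b) Let $M=1$ and $\delta\le1/20$, and let the gains be i.i.d. on $\{-1,0,1\}$ with mean $\gamma$ and second moment $v$. If a $\delta$-valid gate starts a rollout by batch $T$ with probability at least $1/2$, then $T\ge(\ell+v/\gamma^2)/(68\delta)$.

For ternary gains, $v$ is the frequency with which the policies' captures differ, so the gate benefits from rare disagreement. A test that assumes i.i.d. gains needs $\ell+O(v\gamma^{-2}\log(1/\delta))$ batches. Up to logarithms, protection against arbitrary drift therefore costs a factor $1/\delta$ when no drift occurs.

## 5 CONCLUSION

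Choosing the start and length of a rollout removes the need for a stability assumption. The worst-case waiting time is polynomial in the inverse gain, with exponent $(1+o(1))/\delta$. At conventional error levels this is very long, and Theorem 3 shows that no method avoids it. The same gate is fast when traffic is stable, so stability affects the speed of approval while validity holds regardless.

Three limits remain. The exponent is determined to first order in $1/\delta$, and its exact value at fixed $\delta$ is open. The constants are not optimized, and we report no experiments. The certificate covers one rollout of the gate's choosing and does not promise to collect most of the available gain.

## REFERENCES

Anastasios N. Angelopoulos, Stephen Bates, Emmanuel J. Candès, Michael I. Jordan, and Lihua Lei. Learn then test: Calibrating predictive algorithms to achieve risk control. arXiv:2110.01052, 2021.

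Anonymous. Certified decision transfer under unlabeled shift. Under review at ICLR, 2027.

Vishnu Bindu Balachandran. Pay only for disagreement: Certified no-regression verdicts for model updates with matching label-complexity bounds. arXiv:2609.17560, 2026.

Andrew Drucker. High-confidence predictions under adversarial uncertainty. *ACM Transactions on Computation Theory*, 5(3), 2013.

Aditya Dutta. Train often, deploy selectively: Forward-gated model replacement in crypto markets. arXiv:2607.28577, 2026.

Uriel Feige, Tomer Koren, and Moshe Tennenholtz. Chasing ghosts: Competing with stateful policies. *SIAM Journal on Computing*, 46(1), 2017.

William Feller. *An Introduction to Probability Theory and Its Applications*, volume II, second edition. Wiley, 1971.

Dean P. Foster and Robert A. Stine. α-investing: A procedure for sequential control of expected false discoveries. *Journal of the Royal Statistical Society B*, 70(2), 2008.

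David A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 3(1), 1975.

Saurabh Garg, Sivaraman Balakrishnan, Zachary C. Lipton, Behnam Neyshabur, and Hanie Sedghi. Leveraging unlabeled data to predict out-of-distribution performance. In *ICLR*, 2022.

Gérard Letac. Is the Sibuya distribution a progeny? *Journal of Applied Probability*, 56(1), 2019.

Licheng Liu and Mingda Qiao. Online prediction with limited selectivity. arXiv:2508.09592, 2025.

Zhongyuan Lyu and Xiaocong Xu. Sequential selection against an adaptive opponent. arXiv:2611.30006, 2026.

Rina Panigrahy and Preyas Popat. Fractal structures in adversarial prediction. arXiv preprint, 2013.

Mingda Qiao and Gregory Valiant. A theory of selective prediction. In *COLT*, 2019.

Mingda Qiao and Gregory Valiant. Exponential weights algorithms for selective learning. In *COLT*, 2021.

Glenn Shafer and Vladimir Vovk. *Game-Theoretic Foundations for Probability and Finance*. Wiley, 2019.

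Philip Thomas, Georgios Theocharous, and Mohammad Ghavamzadeh. High confidence policy improvement. In *ICML*, 2015.

## A GATE ALGORITHM AND VALIDITY

Fix one candidate. For the analysis, we allow gains in $(-\infty,1]$. A *staking rule* on a block of $n$ batches is a family of finite numbers $c_{t,u}(x_1,\dots,x_t)\ge0$, indexed by $t\ge0$ and $t+\ell\le u\le n$. Its profit is

$$\Pi(x)=\sum_{t,u}c_{t,u}\Big(\delta_0-\mathbf 1\{x([t+\ell,u])\le0\}\Big).$$

Write $\Pi_{\le t}$ for the eventual profit of the stakes placed by time $t$. A function $g\ge0$ is *covered* if some rule satisfies $1+\Pi(x)\ge g(x)$ for all $x\in(-\infty,1]^n$.

**Lemma A.1 (combining rules).**

(a) The constant $1$ is covered, and convex combinations of covered functions are covered. If $g_1,g_2$ are covered, so is $g_1^{s_1}g_2^{s_2}$ whenever $s_1,s_2\ge0$ and $s_1+s_2\le1$.

(b) A product of covered functions of consecutive blocks is covered on their union.

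(c) A rule that covers some $g\ge0$ satisfies $\Pi_{\le t}(x)\ge-1$ for all $t$ and $x$.

**Proof.** For (a), stake nothing to cover $1$, and average rules to cover convex combinations. Then use $g_1^{s_1}g_2^{s_2}\le s_1g_1+s_2g_2+1-s_1-s_2$.

For (b), multiply the stakes of the second block by $g_1$, which is known by then. This gives $1+\Pi_1+g_1\Pi_2\ge g_1(1+\Pi_2)\ge g_1g_2$. Induct on the number of blocks.

For (c), let $x'$ agree with $x$ through batch $t$ and equal $-n$ afterwards. The stakes placed by time $t$ are unchanged. Rollouts ending by $t$ keep their outcome, and all others are harmful under $x'$. Hence $\Pi_{\le t}(x)\ge\Pi_{\le t}(x')\ge\Pi(x')\ge-1$. ∎

An *account* consists of a candidate, a weight $\lambda>0$, and a covered function $g$ of $L$ batches together with its rule. It is idle on $[1,L]$ and then operates on $(L,2L],(2L,3L],\dots$. Its *balance* is $\lambda$ times the product of $g$ over its completed operating blocks. In each block, it places the stakes of its rule multiplied by the balance at the start of that block.

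We use two families of covered functions, indexed by $j\ge0$. The first is $G_j$, constructed in Proposition B.2. The second is defined on blocks of $L=2^j\ell+\ell-1$ batches by

$$D_j(x)=1+\tfrac12\big(\delta_0-\mathbf 1\{x([\ell,L])\le0\}\big).$$

It is covered by a single stake of $1/2$ at time $0$.

**Algorithm 1 (certification under arbitrary drift).**

1. For every candidate and every $j\ge0$, open one account for $G_j$ and one for $D_j$. Give each the weight $\lambda_j=\delta^22^{-j-2}/M$.
2. Draw $U$ uniformly from $(0,1)$.
3. At time $t$, compute the total stake $C_t$ placed by all accounts at times up to $t$.
4. At the first $t$ with $C_t\ge U$, approve a rollout drawn in proportion to the stakes placed at time $t$.

The weights sum to $\delta^2$. Only finitely many accounts are active at any time, because each skips its first block.

**Lemma A.2 (validity and approval).** Algorithm 1 satisfies (1). If some balance reaches $1$ by the end of batch $T$, the algorithm starts a rollout by batch $T$ with probability one.

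**Proof.** Fix the array, so that all stakes are deterministic. Let $E_t$ be the part of $C_t$ placed on harmful rollouts, with $C_{-1}=E_{-1}=0$. Applying Lemma A.1(b,c) to each account and summing gives

$$E_t\le\delta_0C_t+\delta^2\quad\text{for all }t. \tag{2}$$

If $C_t<1$ for all $t$, the probabilities of approval and of harmful approval are $\lim C_t$ and $\lim E_t$. Otherwise, let $t_*$ be the first time with $C_{t_*}\ge1$. The pair of probabilities is then a convex combination of $(C_{t_*-1},E_{t_*-1})$ and $(C_{t_*},E_{t_*})$. In both cases, (2) gives (1).

By the proof of Lemma A.1(b), an account with balance at least $1$ has earned at least $1-\lambda$ on its completed blocks. Its stakes on those blocks therefore total at least $(1-\lambda)/\delta_0\ge1$. All of them were placed by time $T-\ell$, so $C_{T-\ell}\ge1$. ∎

## B PROOFS OF THE UPPER BOUNDS

### B.1 An inequality for record times

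**Lemma B.1 (record inequality).** Let $y_1,\dots,y_N\le1$ have partial sums $Y_t$, with $Y_0=0$. Put $r_t=(Y_t-\max_{0\le s<t}Y_s)_+\in[0,1]$ and $H_N=\sum_{w=1}^N1/w$. Then

$$\sum_{1\le t<u\le N}\frac{r_t}{u-t}\,\mathbf 1\{Y_u\le Y_t\}\le N-Y_N, \tag{3}$$

$$H_NY_N-N\le\sum_{1\le t<u\le N}\frac{r_t}{u-t}\le NH_N. \tag{4}$$

**Proof.** The sum in (4) equals $\sum_tr_tH_{N-t}$, which is at most $NH_N$. Its lower bound follows from $\sum_tr_t\ge Y_N$, from $r_t\le1$, and from $\sum_{k=0}^{N-1}(H_N-H_k)=N$.

For (3), call $t$ a record if $r_t>0$. Append terms equal to $1$ until the last index is a record. This preserves the right side and cannot decrease the left side. We may therefore assume that $N$ is a record, so that $Y_N=\sum_tr_t$.

An index $u$ contributes only if it lies strictly between consecutive records $b<b'$. Fix such a $u$. The records $t\le b$ with $Y_t\ge Y_u$ form a final segment of the records up to $b$. If this segment is nonempty and starts at $t_*$, its total $r$-mass is

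$$r_{t_*}+Y_b-Y_{t_*}\le1+Y_b-Y_u\le(b'-u)+(1-r_{b'}).$$

The last step uses $Y_b+r_{b'}=Y_{b'}\le Y_u+b'-u$.

The distances $u-t$ are distinct integers that are at least $u-b$, and each carries mass at most one. The contribution of $u$ is largest when the shortest distances are filled first. With $d=b'-b$, it is therefore at most

$$\sum_{w=u-b}^{d-1}\frac1w+\frac{1-r_{b'}}{d}.$$

Summing over $b<u<b'$ gives at most $(d-1)+(1-r_{b'})=d-r_{b'}$. If $b_1$ is the first record, summing over all gaps gives $N-b_1-(Y_N-r_{b_1})\le N-Y_N$. ∎

### B.2 Iteration across scales

Set

$$N=\Big\lceil\exp\big(3+\sqrt{\log(1/\delta)/\delta}\,\big)\Big\rceil,\quad H=H_N,\quad \theta=\frac{1+\delta_0}{1+\delta_0H},\quad \eta=\frac{\delta_0}{3(1+\delta_0H)},$$

$$\sigma=\theta+3\eta=\frac{1+2\delta_0}{1+\delta_0H},\quad B=\Big\lceil\frac{2H^3}{\eta^2}\Big\rceil,\quad Q=NB,\quad L_j=\lceil\ell/\eta\rceil Q^j,\quad m_j=\sigma^jL_j .$$

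Since $H\ge3$, we have $1/H\le\sigma<1$ and $\sigma Q\ge2$. In particular, $\eta m_j\ge\ell$ for every $j$.

**Proposition B.2 (excess growth forces profit).** For every $j\ge0$, the function

$$G_j(x)=\exp\!\left(\frac{x([1,L_j])-m_j}{\eta\,m_j}\right)$$

is covered on blocks of $L_j$ batches.

**Proof.** We have $G_0\le1$, because $m_0=L_0$. Assume that $G_j$ is covered.

Split a block of length $L_{j+1}$ into $Q$ sub-blocks of length $L_j$. Write their sums as $m_jz_1,\dots,m_jz_Q$, and define

$$y_k=\min(z_k-\eta,1),\qquad e_k=(z_k-1)_+ .$$

Then $z_k\le y_k+\eta+e_k$. Bars will denote averages over the $Q$ sub-blocks.

*The excess part.* On sub-block $k$, we have $\exp(e_k/\eta)=\max(1,G_j)$. Hence $\exp(e_k/\eta-1)\le(1+G_j)/2$, and the right side is covered. By Lemma A.1(b), the function

$$g_1=\exp\big(Q(\bar e-\eta)/\eta\big)$$

is covered.

*The truncated part.* Arrange the sub-blocks into $B$ consecutive groups of $N$. Within one group, form $Y_t$ and $r_t$ from the $y_k$ as in Lemma B.1. At the end of its $t$-th sub-block, and for each $t<u\le N$, stake $r_t/(u-t)$ on the rollout that starts $\ell$ batches later and ends with sub-block $u$.

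This rollout consists of sub-blocks $t+1,\dots,u$ without their first $\ell-1$ batches. If $Y_u>Y_t$, its gain is at least

$$m_j\big(Y_u-Y_t+\eta(u-t)\big)-(\ell-1)>0 .$$

It can therefore be harmful only if $Y_u\le Y_t$. By (3) and (4), the profit on the group satisfies

$$\Pi\ge\delta_0(HY_N-N)-(N-Y_N)=N(1+\delta_0H)\,(Y_N/N-\theta).$$

Put $V=\Pi/(N(1+\delta_0H))$ and $\nu=\eta/H^2$. By (4), $|V|\le H$, so $|\nu V|\le1/2$. Since $1+z\ge e^{z-z^2}$ for $|z|\le1/2$,

$$1+\nu V\ge\exp\big(\nu(V-\eta)\big)\ge\exp\big(\nu(Y_N/N-\theta-\eta)\big).$$

The quantity $\nu V$ is the profit of a rescaled rule, so the right side is covered. Multiplying over the $B$ groups shows that

$$g_2=\exp\big(\nu B(\bar y-\theta-\eta)\big)$$

is covered.

*Combination.* Since $m_{j+1}=\sigma Qm_j$ and $\sigma=\theta+3\eta$,

$$\log G_{j+1}=\frac{\bar z-\sigma}{\eta\sigma}\le\frac{(\bar e-\eta)+(\bar y-\theta-\eta)}{\eta\sigma}=\frac{\log g_1}{\sigma Q}+\frac{H^2\log g_2}{\eta^2\sigma B}.$$

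Both coefficients lie in $[0,1/2]$. Lemma A.1(a) shows that $G_{j+1}$ is covered. ∎

### B.3 Approval times

**Proof of Theorem 2.** Lemma A.2 gives (1). Define

$$a(\delta)=1+\frac{\log Q}{\log(1/\sigma)} .$$

To estimate this exponent, put $h=\sqrt{\log(1/\delta)/\delta}$ and $\omega=\delta h$. As $\delta\to0$, we have $H=h+O(1)$ and $\log B=O(\log(1/\delta))$. Therefore

$$\log Q=h\,(1+O(\omega)),\qquad \log(1/\sigma)=\log(1+\delta_0H)-\log(1+2\delta_0)=\delta h\,(1+O(\omega)).$$

This gives $a(\delta)=1/\delta+O(h)$, as stated in Theorem 1.

Suppose a candidate has $x([1,T])\ge\gamma T$. Let $j$ be least with $\sigma^j\le\gamma/2$. Then

$$j=O_\delta(\log(2/\gamma)),\qquad L_j\le\lceil\ell/\eta\rceil\,Q\,(2/\gamma)^{a(\delta)-1}.$$

Consider this candidate's $G_j$ account, and assume $T\ge8L_j/\gamma$. Its operating blocks completed by batch $T$ omit at most $2L_j$ batches of $[1,T]$. Their total gain is thus at least $3\gamma T/4$. Their number times $m_j$ is at most $\sigma^jT\le\gamma T/2$. The balance is therefore at least

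$$\lambda_j\exp\!\left(\frac{\gamma T}{4\eta m_j}\right)\ge\lambda_j\exp\!\left(\frac{T}{2\eta L_j}\right).$$

This is at least $1$ once $T\ge2\eta L_j\log(1/\lambda_j)$. Since $\log(1/\lambda_j)=O_\delta(\log(2M)/\gamma)$, both conditions on $T$ hold when $T\ge C_\delta\,\ell\log(2M)\gamma^{-a(\delta)}$. Lemma A.2 completes the proof. ∎

**Proof of Proposition 1(a).** Let $j$ be least with $w=2^j\ell\ge4v\gamma^{-2}\log(16/\delta)$.

Freedman's (1975) inequality states that a martingale started at zero, with increments at most $2$ and total conditional variance at most $W$, reaches $z>0$ with probability at most $\exp(-z^2/(2W+4z/3))$. Apply it to the sums of $\mathbb E[x_t\mid\text{past}]-x_t$, with $z=w\gamma$ and $W=wv$. A rollout of length $w$ is then harmful with conditional probability at most $e^{-w\gamma^2/(4v)}\le\delta/16$.

Since $D_j\ge1/2$ and $\delta_0\ge3\delta/4$,

$$\mathbb E[1/D_j\mid\text{past}]\le\frac1{1+3\delta/8}+\frac\delta8\le1-\frac\delta5 .$$

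By Markov's inequality, the balance after $b$ operating blocks is below $1$ with probability at most $e^{-b\delta/5}/\lambda_j$. This is at most $\delta$ for some $b=O(\delta^{-1}\log(M/(\gamma\delta)))$. Each block has length below $2w=O(\ell+v\gamma^{-2}\log(1/\delta))$. Lemma A.2 gives the claim. ∎

## C PROOFS OF THE LOWER BOUNDS

### C.1 Traffic on which every rollout is risky

Fix $\kappa\in(0,1/2]$ and $\varepsilon\in(0,1)$, and put $\rho=1-\kappa$.

We use Sparre Andersen's identity (Feller, 1971, Section XII.7, Theorem 1). For a random walk $Z_n$ with i.i.d. steps, let $\varphi$ be the generating function of the first time at which $Z_n>0$. Then

$$\log\frac1{1-\varphi(z)}=\sum_{n\ge1}\frac{z^n}{n}\Pr(Z_n>0),\qquad 0\le z<1. \tag{5}$$

**Lemma C.1 (a walk with constant positivity probability).** There is a law on $\{0,1,\dots\}$ with mean one and the following property. If $\zeta_1,\zeta_2,\dots$ are i.i.d. with this law, the walk with steps $1-\zeta_b$ satisfies $1-\varphi(z)=(1-z)^\rho$ and $\Pr(Z_n>0)=\rho$ for all $n\ge1$.

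**Proof.** Let $\alpha=1/\rho\in(1,2]$. The binomial series gives $1-(1-s)^\alpha=\alpha s-\sum_{k\ge2}b_ks^k$ with all $b_k\ge0$. Hence

$$f(s)=\frac{s}{1-(1-s)^\alpha}=\frac1{\alpha-\sum_{k\ge2}b_ks^{k-1}}$$

has nonnegative coefficients, and $f(1)=f'(1)=1$. Take $f$ as the generating function of $\zeta$.

After its first step, the walk must climb $\zeta_1$ further levels, one at a time, to reach $1$. Thus $\varphi=zf(\varphi)$, which rearranges to $1-\varphi=(1-z)^\rho$. Comparing coefficients in (5) gives $\Pr(Z_n>0)=\rho$. ∎

We now slow this walk down and spread its large drops over time. Let $\chi_b$ be i.i.d. Bernoulli$(\varepsilon)$ variables, independent of the $\zeta_b$. Put $\xi_b=\chi_b(1-\zeta_b)$ and $W_b=\xi_1+\dots+\xi_b$. Starting from $q_0=0$, define

$$y_b=\max(-1,\ \xi_b-q_{b-1}),\qquad q_b=q_{b-1}+y_b-\xi_b=(q_{b-1}-\xi_b-1)_+ .$$

Here $q_b$ is the loss that has been deferred. We have $y_b\in\{-1,0,1\}$ and $y_1+\dots+y_b=W_b+q_b\ge W_b$.

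Set $x_t=y_b$ throughout the $b$-th block of $\ell$ batches. Let $\mathcal F_b$ be generated by the $\chi$'s and $\zeta$'s through index $b$.

**Lemma C.2 (risk and growth).**

(a) If an interval $I$ starts in block $b$, then $\Pr(x(I)\le0\mid\mathcal F_{b-1})\ge\kappa-3\varepsilon$.

(b) If $\tau_K$ is the first time that $W$ reaches the integer $K\ge1$, then $\Pr(\tau_K>n)\le2K(\varepsilon n)^{-\rho}$.

**Proof.** For (a), the first and last blocks meeting $I$ both have $\chi=0$, except with probability at most $2\varepsilon$. In that case their contributions to $x(I)$ are nonpositive.

It remains to treat the interior blocks $b+1,\dots,b'$, if there are any. Their $y$-sum is $W_{b'}-W_b+q_{b'}-q_b$. Unrolling the recursion for $q$ gives

$$q_{b'}=\max\Big\{q_b+\sum_{k=b+1}^{b'}(-\xi_k-1),\ \ \max_{b<d\le b'}\sum_{k=d+1}^{b'}(-\xi_k-1)\Big\}.$$

If the first entry attains the maximum, the interior sum is $-(b'-b)<0$.

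The second entry is nonnegative. It is positive only if some average of $\chi_k\zeta_k$, taken backwards from $b'$, exceeds $1$, because $-\xi_k\le\chi_k\zeta_k$. These averages form a nonnegative reverse martingale with mean $\varepsilon$. Doob's maximal inequality bounds the probability of this event by $\varepsilon$.

In the remaining case, $q_{b'}=0$ and the interior sum is at most $W_{b'}-W_b$. Conditioning on the $\chi_k$ and applying Lemma C.1 shows that this increment is positive with probability at most $\rho$. All the events just bounded are independent of $\mathcal F_{b-1}$. Hence $\Pr(x(I)>0\mid\mathcal F_{b-1})\le\rho+3\varepsilon$.

For (b), the generating function of $\tau_1$ is $\psi(z)=\varphi\big(\varepsilon z/(1-(1-\varepsilon)z)\big)$. Therefore

$$1-\psi(z)=\left(\frac{1-z}{1-(1-\varepsilon)z}\right)^{\rho}\le\left(\frac{1-z}{\varepsilon}\right)^{\rho}.$$

The time $\tau_K$ is a sum of $K$ independent copies of $\tau_1$. Taking $z=1-1/n$ gives

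$$\Pr(\tau_K>n)\le\frac{1-\psi(z)^K}{1-z^n}\le2K(\varepsilon n)^{-\rho}.\qquad∎$$

### C.2 The worst-case horizon

**Proof of Theorem 3.** Put $\kappa=\delta/(\pi-2\delta)\le1/2$. Since $\kappa(\pi-\delta)>\delta$, we can fix $\varepsilon,p\in(0,1/4]$ with

$$(\kappa-3\varepsilon)(1-p)(\pi-\delta)>\delta. \tag{6}$$

Let $n_0=\lceil(4/(\varepsilon p))^2\rceil$ and $J=\lfloor\log_2(2M)\rfloor$.

First suppose that $T\ge n_0\ell J$, and put $n=\lfloor T/(\ell J)\rfloor$. We claim that

$$n>\big(\varepsilon p/(8\gamma)\big)^{1/\kappa}. \tag{7}$$

Assume that (7) fails. Give the $M$ candidates independent copies of the process in Appendix C.1.

*Some candidate gains enough.* Let $K=\lceil2\gamma n\rceil$, so that $\ell JK\ge\gamma T$. Lemma C.2(b) gives

$$\Pr(\tau_K>n)\le(4\gamma n^\kappa+2n^{-1/2})/\varepsilon\le p .$$

By the strong Markov property, a given candidate's walk fails to reach $JK$ within $Jn$ blocks with probability at most $p_J=1-(1-p)^J$.

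For every $k\ge1$, we have $p_k\ge p$ and $p\le1/4$, so $p\le\sqrt{p_k}/(1+\sqrt{p_k})$. Consequently $p_{k+1}=p_k+p(1-p_k)\le\sqrt{p_k}$. Since $M\ge2^{J-1}$, all candidates fail with probability at most $p_J^M\le p$. Thus, with probability at least $1-p$, some candidate has cumulative gain at least $\gamma T$ at some batch $t_*\le T$.

*The gate must approve.* Fix such a realization $x$. Form $x'$ by setting every gain after $t_*$ to zero. The power requirement applies to $x'$, so the gate approves on $x'$ with probability at least $\pi$.

Rollouts starting after $t_*$ are harmful on $x'$, so they account for probability at most $\delta$. Every other approval uses only entries on which $x$ and $x'$ agree. The gate therefore approves on $x$ with probability at least $\pi-\delta$.

*Too many approvals are harmful.* Approval of a given rollout starting in block $b$ depends only on the gate's coins and on blocks before $b$, because the lag equals the block length. By Lemma C.2(a) and the independence of the candidates, the probability of harmful approval on the random array is at least the left side of (6). Averaging the validity bound over arrays shows that it is at most $\delta$. This contradiction proves (7).

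It remains to remove the condition $T\ge n_0\ell J$. A $\delta$-valid gate with $(T,\gamma)$-power at least $\pi$ yields one with $(kT,\gamma)$-power at least $\pi$, for every integer $k\ge1$, by running it on averages of $k$ consecutive batches. The lag is respected because $k(t+\ell-1)+1\ge kt+\ell$.

Apply (7) to the least multiple of $T$ that is at least $n_0\ell J$. This gives

$$T+n_0\ell J\ge\ell J\big(\varepsilon p/(8\gamma)\big)^{1/\kappa}.$$

Since $1/\kappa=\pi/\delta-2$ and $J\ge\frac12\log(2M)$, the theorem follows for sufficiently small $\gamma$. ∎

### C.3 Stable traffic

**Proof of Proposition 1(b).** Put $d=\lfloor v/(16\gamma^2)\rfloor$. Call a rollout short if it has at most $2d$ batches, and long otherwise.

Compare the gain law with the symmetric law that puts mass $v/2$ on each of $\pm1$ and the rest on $0$. The Kullback–Leibler divergence from the symmetric law is at most the $\chi^2$ divergence, which equals $\gamma^2/v$. By Pinsker's inequality, their products over at most $2d$ batches are within $1/4$ in total variation. A short rollout is therefore harmful with probability at least $1/4$, independently of the past. Validity limits the total probability of short approvals to $4\delta$.

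Now fix $s\ge1$, and consider long rollouts that start in $[s,s+d+\ell-1]$. Replace every gain from batch $s+d$ onward by $-1$. The decisions to approve these rollouts are unchanged. Each of them contains at most $d$ unmodified batches, so each becomes harmful. Their total approval probability is therefore at most $\delta$.

Cover $[1,T]$ by $\lceil T/(d+\ell)\rceil$ such ranges. This gives

$$\tfrac12\le5\delta+\frac{\delta T}{d+\ell}.$$

For $\delta\le1/20$, it follows that $T\ge(d+\ell)/(4\delta)$. Finally, $d+\ell\ge\max\{\ell,\ v/(16\gamma^2)\}\ge(\ell+v/\gamma^2)/17$. ∎
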